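\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problemstatement}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Entropy and the Online Cost of Region-Based Self-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Region-based self-triggered control (STC) predicts events offline, so that the controller only has to locate the measured state in a partition. We determine how cheap this task can be in the worst case, counting real arithmetic operations and comparisons and allowing unlimited precomputation. For smooth loops on a bounded operating region with a positive minimum inter-event time, we construct partitions that emulate the triggering condition up to a horizon $H$, with an exponentially small margin. They need at most $(h+\gamma)H$ operations per update, for any $\gamma>0$ and all large $H$, where $h$ is the topological entropy, in bits, of the dynamics between events. The coefficient $h$ cannot be lowered. We construct one-parameter families of slowly decaying homogeneous polynomial loops on which every sampler that is safe for all measurement sequences needs $(h-\gamma)\bar\tau-O(\log(2+\bar\tau))$ operations per update to reach an average inter-sample time $\bar\tau$. This holds for most initial states, with respect to a measure of maximal entropy. On the same loops, the isochronous partitions of Delimpaltadakis and Mazo need a comparison order exponential in $\bar\tau$, whatever the number of regions.
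\end{abstract}

\section{Introduction}
In event-triggered control (ETC), the input of a plant is updated when a triggering function of the state and the measurement error reaches zero \cite{tabuada}. Self-triggered control (STC) replaces the monitoring of this function by a prediction made at each update \cite{tosample,isochrony,iss}. A longer prediction saves updates, but it has to be computed.

Region-based STC moves most of that computation offline. The state space is divided into regions, each carrying one safe inter-sample time, and the controller only determines the region of the current state. The idea is due to Fiter et al.\ \cite{fiter} for linear systems. Delimpaltadakis and Mazo \cite{dm} extended it to nonlinear systems, using inner-approximations of the isochronous manifolds of \cite{isochrony} built from $p$ Lie derivatives of the triggering function. In their scheme the number $q$ of regions is chosen freely and does not depend on the dimension. They propose it as a way of trading online computations against updates. Later work treats perturbed systems \cite{dm2} and, for linear loops, analyzes or optimizes the resulting sequences of inter-sample times \cite{rajan,gleizer}.

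The terms of this trade-off have remained open. The papers \cite{isochrony,iss} discuss the cost of particular algorithms, but we are not aware of a lower bound that applies to all samplers. The number of regions does not provide one, because two regions can already be hard to tell apart. In particular, it was not known whether a sufficiently well designed partition could make updates rare at a negligible online cost per unit of time.

We show that the worst-case trade-off is governed by topological entropy: each bit of entropy costs one online operation. Our contributions are as follows.
\begin{itemize}
\item For smooth loops with bounded trajectories and a positive minimum inter-event time, we construct a region-based scheme with horizon $H$ that uses at most $(h+\gamma)H$ operations per update when $H$ is large. The bound does not depend on $q$ and is uniform in the parameters of the loop (Theorem \ref{thm:upper}).
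\item We prove a matching lower bound along closed-loop trajectories (Theorem \ref{thm:lower}). It holds for one-parameter families of stable, slowly decaying homogeneous loops of fixed dimension and degree. Such a family can be built on any odd homogeneous polynomial vector field with positive entropy on a sphere. The sampler may have arbitrary memory, provided that it is safe for every sequence of measurements.
\item On these loops the scheme of \cite{dm} attains an average inter-sample time of only $O(\log 2p)$, for all coefficients and all $q$ (Theorem \ref{thm:order}). Its cost can therefore be improved from exponential to linear in the average inter-sample time, and no further.
\end{itemize}

Entropy is known to govern the bit rate needed to estimate a state over a channel \cite{savkin,liberzon}. Here there is no channel, since the sampler receives the exact state and may answer with a single bit. Relations between dynamics and the complexity of finite-time reachability problems are studied in \cite{everett}. Our lower bound uses Ben-Or's method of counting connected components \cite{benor}. To obtain the sharp constant, we combine it with a perturbation argument in the style of Warren \cite{warren} and a count of critical points familiar from polynomial optimization \cite{nie}. Our upper bound combines tabulated Taylor polynomials, the search trees of Gilbert and Moore \cite{gm}, and Yomdin's theory \cite{yomdin}. It involves entropy at exponentially small scales, which is studied in \cite{neutralized,dong}.

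\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\mathcal{L}_F^i\phi$ is the $i$-th Lie derivative of $\phi$ along $F$. Smooth means $\mathcal{C}^\infty$. Logarithms and entropies are in base $2$. The horizons $H$ and $T$ are integers. The letter $K$ denotes a positive constant that may change from line to line. It never depends on the horizons, the parameter $\eta$, the sampler or the initial state.

\subsection{Event-Triggered Control Systems}
Consider a plant $\dot\zeta=f(\zeta,u)$ in $\real^n$ with a feedback law $\upsilon$. After the state $x$ has been sampled, the input is held at $\upsilon(x)$. With $\varepsilon=x-\zeta$ and $\xi=(\zeta,\varepsilon)$, the dynamics until the next sample are
\begin{equation}\label{eq:etc}
\dot\xi=F(\xi):=\begin{bmatrix}f(\zeta,\upsilon(\zeta+\varepsilon))\\-f(\zeta,\upsilon(\zeta+\varepsilon))\end{bmatrix},\qquad \xi(0)=(x,0).
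\end{equation}
We denote the solution by $\xi(t;x)$. A triggering function $\phi$ defines the inter-event time
\[
\tau(x):=\inf\{t>0:\phi(\xi(t;x))\geq0\}.
\]
Both $F$ and $\phi$ may depend on a finite-dimensional parameter $\eta$, which we treat as an additional state with $\dot\eta=0$.

\begin{assumption}\label{as}
The maps $F$ and $\phi$ are smooth in $(\xi,\eta)$. There are an operating region $\B\subset\real^n$, a compact set $\Xi$ and a number $\tau_{\min}>0$ such that, for all $x\in\B$ and all admissible $\eta$:
\begin{itemize}
\item $\phi(x,0)<0$ and $\tau(x)\geq\tau_{\min}$;
\item $\zeta(t;x)\in\B$ and $(\xi(t;x),\eta)\in\Xi$ for all finite $t\in[0,\tau(x)]$.
\end{itemize}
\end{assumption}

\subsection{Isochronous Partitions}\label{sec:dm}
Given times $0<\tau_1<\dots<\tau_q$, a \emph{region-based scheme} is a map $\tau^{\downarrow}:\B\to\{\tau_1,\dots,\tau_q\}$ with $\tau^{\downarrow}\leq\tau$. Its regions are the level sets of $\tau^{\downarrow}$.

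Suppose that $F(\lambda\xi)=\lambda^{\alpha+1}F(\xi)$ and $\phi(\lambda\xi)=\lambda^{\theta+1}\phi(\xi)$ for $\lambda>0$. Then $\tau(\lambda x)=\lambda^{-\alpha}\tau(x)$ \cite{tosample}. For such loops, \cite[Section V]{dm} constructs a radius $r_0$, a constant $\delta_p$, a matrix $A$ and the function
\begin{equation}\label{eq:mu}
\mu(x,t)=\Big(\frac{|x|}{r_0}\Big)^{\theta+1}\begin{bmatrix}1&0&\cdots&0\end{bmatrix}e^{A(|x|/r_0)^{\alpha}t}\,v\Big(\frac{r_0x}{|x|}\Big),
\end{equation}
where $v(x)$ is the vector $\big(\phi,\max\{\mathcal{L}_F\phi,0\},\dots,\max\{\mathcal{L}_F^{p-1}\phi,0\},\delta_p\big)$ evaluated at $(x,0)$. It is shown there that $\mu$ is negative at $t=0$, strictly increasing in $t$, and at least $\phi(\xi(t;x))$ on $[0,\tau(x)]$. Consequently,
\begin{equation}\label{eq:muprop}
\mu(\lambda x,t)=\lambda^{\theta+1}\mu(x,\lambda^{\alpha}t),\qquad \mu(x,t)\leq0\implies\tau(x)\geq t.
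\end{equation}
We call a region-based scheme an \emph{isochronous scheme of order $p$} if it assigns $\tau_i$ only to states with $\mu(x,\tau_i)\leq0$, for some function \eqref{eq:mu} with these properties.

\subsection{Entropy}
For a flow $\Phi_t$, let $d_T(z,z'):=\max_{0\leq t\leq T}|\Phi_tz-\Phi_tz'|$, and let $B_T(z,r)$ be the closed $d_T$-ball of radius $r$ around $z$. The topological entropy of a compact invariant set is the limit, as $r\to0$, of the exponential growth rate in $T$ of the number of such balls needed to cover it. By the variational principle, it is the supremum of the Kolmogorov--Sinai entropies of the ergodic measures of $\Phi_1$ on that set \cite{kh}.

\begin{definition}[Entropy of the Loop]
Let $\Lambda$ be the set of points $(\xi,\eta)$ whose entire trajectory under $\dot\xi=F$, $\dot\eta=0$ lies in $\Xi$. We denote by $h(\Xi)$ the topological entropy of $\Lambda$, with $h(\Xi)=0$ if $\Lambda$ is empty.
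\end{definition}

To speak of typical initial states, we also need an entropy for distributions that are not invariant.

\begin{definition}[Entropy of a Distribution]\label{def:hnu}
Let $\nu$ be a Borel probability measure on a compact invariant set of a flow. We denote by $h(\nu)$ the supremum of the numbers $h'\geq0$ for which there is $r>0$ with
\[
\nu\big\{z:\nu(B_T(z,r))>2^{-h'T}\big\}\to0\quad\text{as }T\to\infty.
\]
\end{definition}
For such $h'$ and $r$, any set $E$ that is covered by $W$ sets of $d_T$-diameter at most $r$ has outer measure
\begin{equation}\label{eq:small}
\nu(E)\leq W2^{-h'T}+o(1),
\end{equation}
where the $o(1)$ term does not depend on $E$. In particular, $h(\nu)$ is at most the topological entropy.

\section{Problem Statement}
We model the online computation by an algebraic computation tree \cite{benor}. Its size and its real constants are unrestricted, which accounts for arbitrary offline work.

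\begin{definition}[Sampler]
A sampler is a tree-shaped program, possibly infinite, that begins by reading the initial state $x_0$. It may form affine combinations, products and quotients of stored values, take square roots of positive stored values, and branch on a test $w\geq0$. It may also output a stored value $\tau^{\downarrow}_j$. It then waits for that time, reads the next sample $x_{j+1}$, and continues with all stored values retained. The sampler is \emph{safe} if, for every sequence $x_0,x_1,\ldots\in\B$, its outputs are defined and satisfy $0<\tau^{\downarrow}_j\leq\tau(x_j)$.
\end{definition}

For a sampler without memory, safety is the requirement $\tau^{\downarrow}\leq\tau$ of \cite{dm}. For a sampler with memory, it means that the guarantee must not rely on the new measurement agreeing with the old ones.

For a closed-loop run, let $N$ be the number of updates in $[0,T)$, including the one at $t=0$. Let $C$ be the number of products, quotients, roots and tests used to produce the first $N$ outputs. The average inter-sample time is $\bar\tau:=T/N$. Affine operations are free in the lower bound, whereas in the upper bound we count every operation. Statements about $C$ and $\bar\tau$ refer to runs with $N<\infty$.

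\begin{problemstatement}
Determine the smallest number $C/N$ of operations per update with which a safe sampler can attain a large average inter-sample time $\bar\tau$, when the triggering condition permits it.
\end{problemstatement}

\section{A Partition that Costs One Operation per Bit of Entropy}
A sampler could simulate \eqref{eq:etc} online, but sensitive dependence on the initial state then requires a precision of order $H$ bits. We split the horizon into a fixed number of long blocks instead. On each cube of a fine grid, the flow over one block is replaced by a tabulated Taylor polynomial. A fixed degree gives the required precision, so the simulation takes a bounded number of arithmetic operations. What remains is to find the cube of the simulated state at the start of each block. Only about $2^{h(\Xi)H}$ sequences of cubes can occur, and a weighted search identifies the right one with about $h(\Xi)H$ comparisons.

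\begin{theorem}\label{thm:upper}
Let Assumption \ref{as} hold and let $\gamma>0$. There are $\sigma>0$ and $H_0$ with the following property. For all $H\geq H_0$, all admissible $\eta$, and all times $0<\tau_1<\dots<\tau_q\leq H$ with $\tau_1\leq\tau_{\min}$, there is a region-based scheme such that, for all $x\in\B$:
\begin{enumerate}
\item $\tau^{\downarrow}(x)\geq\tau_i$ whenever $\phi(\xi(t;x))\leq-2^{-\sigma H}$ for all $t\in[0,\tau_i]$;
\item $\tau^{\downarrow}(x)$ is computed with at most $(h(\Xi)+\gamma)H$ additions, multiplications and comparisons in total.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\begin{remark}
Since $\zeta+\varepsilon$ is constant between samples, $h(\Xi)$ is an entropy of the plant under constant inputs. It vanishes for linear plants and for plants of dimension at most two, and the cost is then $o(H)$. The theorem bounds only the online work. The stored program may have size exponential in $H$, and we do not bound the effort of finding it.
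\end{remark}

\begin{remark}
If the inter-event times of a single homogeneous loop are bounded on the unit sphere, the scaling law removes the need for long predictions. For such loops the question becomes meaningful when a parameter makes events rare. This is why the theorem is stated uniformly in $\eta$, and why the lower bound concerns a family of loops.
\end{remark}

\section{A Matching Lower Bound}
\subsection{A Family of Homogeneous Loops}
Let $Y$ be a vector field on $\real^m$ whose components are homogeneous polynomials of odd degree $\alpha_0+1$, with $y^{\top}Y(y)=0$. Denote its flow by $Y_s$ and its topological entropy on the unit sphere by $h_Y$. We append a clock $c\in\mathbb{C}\cong\real^2$, so that $\zeta=(y,c)$ and $n=m+2$. Define
\[
\rho(\zeta):=\frac{|\zeta|}{\sqrt2},\qquad \Sph:=\{\rho=1,\ |y|\leq1\},\qquad \Psi_s(y,c):=(Y_s(y),e^{\ii\pi s}c).
\]
The flow $\Psi$ preserves $\Sph$, and $|c|\geq1$ on $\Sph$. In this section, $d_T$ and $h(\nu)$ refer to $\Psi$.

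Choose an integer $M\geq\max\{2,\alpha_0\}$ and a shift $\beta\in(0,1)$. Put $b_l:=(l-\beta)/M$ and $\alpha:=4mM$, and define the homogeneous polynomials
\[
g:=\prod_{i=1}^{m}\prod_{l=1}^{M}(y_i^2-b_l^2\rho^2),\qquad G:=\rho^{\alpha-2}(\im c)^2+g^2,\qquad Q:=G+\eta\rho^{\alpha}.
\]
The hyperplanes $y_i=\pm b_l$ are called \emph{walls}. They cut $[-1,1]^m$ into \emph{boxes} with sides at most $2/M$. On $\Sph$, the function $G$ vanishes exactly when $c$ is real and $y$ lies on a wall.

For $\eta\in(0,1]$, consider the loop
\begin{subequations}\label{eq:loop}
\begin{align}
f(\zeta,u)&=\begin{bmatrix}\rho^{\alpha-\alpha_0}Y(y)\\ \ii\pi\rho^{\alpha}c\end{bmatrix}+\eta\big(\eta|u-\zeta|^{\alpha}-2Q(\zeta)\big)\zeta,\qquad \upsilon(\zeta)=\zeta,\\
\phi(\zeta,\varepsilon)&=\eta|\varepsilon|^{\alpha}-Q(\zeta)=\eta\big(|\varepsilon|^{\alpha}-\rho^{\alpha}\big)-G(\zeta),\label{eq:phi}
\end{align}
\end{subequations}
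on the operating region $\B:=\{0<\rho\leq1,\ |y|\leq1\}$. Since $\alpha$ and $\alpha_0$ are even, $F$ and $\phi$ are homogeneous polynomials in $\xi$, with coefficients bounded in $\eta$. Along \eqref{eq:etc},
\begin{equation}\label{eq:radial}
\dot\rho=\eta\big(\eta|\varepsilon|^{\alpha}-2Q\big)\rho=\eta(\phi-Q)\rho.
\end{equation}
Thus $\phi\leq0$ is the Lyapunov-based rule of \cite{tabuada}: it says that $\rho$ decays at no less than half its rate under continuous feedback.

\begin{proposition}\label{prop:loop}
The ETC loop \eqref{eq:loop} is globally asymptotically stable, and $\phi(x,0)<0$ and $0<\tau(x)<\infty$ for all $x\neq0$. The family satisfies Assumption \ref{as} with a set $\Xi$ such that $h(\Xi)=h_Y$.
\end{proposition}
\begin{proof}
We have $\phi(x,0)=-Q(x)<0$. Until the next event, $-Q\leq\phi\leq0$, so $\dot\rho\leq-\eta^2\rho^{\alpha+1}$ and $|\dot\zeta|\leq K|x|^{\alpha+1}$. If no event occurred, then $\zeta\to0$ and $\phi\to\eta|x|^{\alpha}>0$, a contradiction. An event requires $|\varepsilon|\geq\rho$, and hence $|\varepsilon|\geq|x|/(1+\sqrt2)$. Therefore $\tau(x)\geq|x|^{-\alpha}/K$. This excludes Zeno behaviour and gives stability.

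The ratio $|y|/\rho$ is constant, so $\B$ is invariant up to each event, and we may take
\[
\Xi:=\{(\zeta,\varepsilon,\eta):\ \zeta\in\overline{\B},\ \zeta+\varepsilon\in\overline{\B},\ 0\leq\eta\leq1,\ \phi\leq0\}.
\]
On $\Xi$, the function $\rho$ decreases strictly unless $\zeta=0$ or $\eta=0$. By Poincar\'e recurrence, invariant measures are carried by these two sets. The first consists of equilibria. On the second, $|y|$, $|c|$ and $\zeta+\varepsilon$ are constant. The motion there is a rotation times the flow of $Y$ on the unit sphere, run at a speed of at most one. The speed equals one for $|y|=|c|=1$. The variational principle gives $h(\Xi)=h_Y$.
\end{proof}

These loops have all the properties on which the analysis of \cite{dm} relies. Their direction $\hat\zeta:=\zeta/\rho$ follows $\Psi$, whatever the sampling times are. Indeed, if $\hat\zeta(0)\in\Sph$, then
\begin{equation}\label{eq:scaled}
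\hat\zeta(t)=\Psi_{s(t)}(\hat\zeta(0)),\qquad s(t):=\int_0^t\rho(\zeta(t'))^{\alpha}\,dt'.
\end{equation}
We have $G\leq3$ on $\Sph$. Hence, as long as $\phi\leq0$ and $\rho\leq1$, equation \eqref{eq:radial} gives
\begin{equation}\label{eq:slow}
-8\alpha\eta\leq\tfrac{d}{dt}\rho^{\alpha}\leq0.
\end{equation}
From now on, let $0<\eta\leq T^{-5\alpha}$, with $T$ so large that $8\alpha\eta T^2\leq1$. Define the shell
\[
\A:=\{x:\ 1-1/T\leq\rho^{\alpha}\leq1,\ |y|\leq\rho\}\subset\B.
\]
By \eqref{eq:slow}, a safe run from $\Sph$ stays in $\A$ during $[0,T]$ and satisfies $T-1\leq s(T)\leq T$. Likewise, holding the input from any $x\in\A$ gives
\begin{equation}\label{eq:hold}
s(t)\geq t-2\qquad\text{for }0\leq t\leq\min\{\tau(x),T\}.
\end{equation}

\subsection{Connected Safe Sets Determine the Trajectory}
Events of \eqref{eq:loop} are rare, because a trajectory seldom meets a wall at the instant when the clock is real. However, the states whose trajectories do so form hypersurfaces, which a safe region cannot cross.

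Consider a safe run from $x=(y,c)\in\Sph$ with sampling times $0=t_0<\dots<t_{N-1}<T$ and samples $x_0,\dots,x_{N-1}$, and put $t_N:=T$. Write $c=|c|e^{\ii\pi\vartheta_0}$ with $\vartheta_0\in[0,2)$. Let $k_j$ be the integer nearest to the \emph{phase} $\vartheta_0+s(t_j)$, with ties rounded up. We call $\kk=(k_0,\dots,k_N)$ the \emph{timetable} of the run. It satisfies $0\leq k_0\leq\dots\leq k_N\leq T+2$. With $\ell_j:=k_{j+1}-k_j-2$, the bound $\dot s\leq1$ gives
\begin{equation}\label{eq:length}
\ell_j+1\leq t_{j+1}-t_j\leq\min\{\tau^{\downarrow}_j,T\}.
\end{equation}
Hence the tuple of samples lies in
\[
U_{\kk}:=\prod_{j=0}^{N-1}\big\{x\in\A:\ (-1)^{k_j}\re c\geq0,\ \tau(x)\geq\ell_j\big\}.
\]

\begin{lemma}\label{lem:key}
Let $r>0$, and let $M$ be sufficiently large in terms of $r$ and $Y$. Let $E\subset U_{\kk}$ be connected. Consider the initial states in $\Sph$ that have a safe run with timetable $\kk$ and tuple of samples in $E$. These states can be covered by $K^N$ sets of $d_T$-diameter at most $r$, where $K$ does not depend on $N$, $\kk$ or $E$.
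\end{lemma}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

A sampler that makes few updates must therefore separate many connected components. The next lemma shows that, up to a factor polynomial in the length of the computation, each nonlinear operation at most doubles their number.

\begin{lemma}\label{lem:components}
Consider a computation path with $D\geq1$ real inputs, containing $a$ products, quotients or square roots and $b$ tests with prescribed outcomes. The set of inputs that follow this path has at most
\[
2^{a}\binom{3(a+b+D)}{D}
\]
connected components.
\end{lemma}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\subsection{The Trade-Off between Computations and Updates}
\begin{theorem}\label{thm:lower}
Let $Y$ be as above, let $\nu$ be a Borel probability measure on $\Sph$, and let $0<\gamma\leq h(\nu)/2$. There are $M$, $\beta$, a constant $K$ and a sequence $\epsilon_T\to0$ such that the following hold for the loop \eqref{eq:loop}, for all large $T$ and all $0<\eta\leq T^{-5\alpha}$.
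\begin{enumerate}
\item For every safe sampler, all initial states outside a set of $\nu$-measure at most $\epsilon_T$ satisfy
\begin{equation}\label{eq:main}
\frac{C}{N}\geq(h(\nu)-\gamma)\,\bar\tau-K\log(2+\bar\tau).
\end{equation}
\item All initial states $x$ outside a set of $\nu$-measure at most $\epsilon_T$ satisfy $\tau(x)>T$. From these states, and for every $H$ with $K\log T\leq H\leq T$, the scheme of Theorem \ref{thm:upper} with the two times $\{\tau_{\min},H\}$ makes $\lceil T/H\rceil$ updates, at a cost of at most $(h_Y+\gamma)H$ operations each.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

Section \ref{sec:examples} provides fields with $h_Y>0$ and distributions with $h(\nu)=h_Y$. For these, the two parts match to within $\gamma$ in the leading coefficient. In particular, $h(\Xi)$ in Theorem \ref{thm:upper} cannot be replaced by any smaller multiple of itself.

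\begin{remark}
Inequality \eqref{eq:main} implies $C+N\geq T/K$: either $\bar\tau$ is bounded by a constant, or $C\geq h(\nu)T/4$. Periodic sampling has $C=0$ and $N=\lceil T/\tau_{\min}\rceil$. Thus no safe sampler improves on periodic sampling by more than a constant factor in the total $C+N$, although ETC needs no update at all after $t=0$. Part 2 also shows that the whole range $K\log T\leq H\leq T$ is served by two regions, so the number of regions does not measure the online cost.
\end{remark}

The function \eqref{eq:mu} involves exponentials and lies outside our model of computation. Lemma \ref{lem:key} applies to it directly, and gives a much stronger restriction.

\begin{theorem}\label{thm:order}
For the loops of Theorem \ref{thm:lower}, the constant $K$ and the sequence $\epsilon_T\to0$ can be chosen so that the following also holds. For every $p\geq1$ and every isochronous scheme of order $p$, with any coefficients and any number of regions, all initial states outside a set of $\nu$-measure at most $\epsilon_T$ satisfy
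\[
\bar\tau\leq K\log(2p).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\section{Examples}\label{sec:examples}
The first part of the next proposition gives the sharp constant. The second shows that a linear lower bound can also hold for most initial states in the sense of surface measure.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item For every $Y$ there is a probability measure $\nu$ on $\Sph$ with $h(\nu)=h_Y$.
\item For $m=7$ there are a field $Y$ and a non-empty open subset of $\Sph$ whose normalized surface measure $\nu$ satisfies $0<h(\nu)\leq h_Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
As in Proposition \ref{prop:loop}, the entropy of $\Psi$ on $\Sph$ is $h_Y$, so $h(\nu)\leq h_Y$ for every $\nu$.

For part 1, Lemma \ref{lem:ergodic}(b) gives an ergodic measure $\nu_0$ of maximal entropy for $Y_1$ on the unit sphere. For fixed $r$, the function $\liminf_T-\frac1T\log\nu_0(B_T(y,r))$ does not increase along orbits of $Y_1$, so it is constant almost everywhere. By Lemma \ref{lem:ergodic}(c), this constant tends to $h_Y$ as $r\to0$. Let $\nu$ be the image of $\nu_0$ under $y\mapsto(y,1)$.

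For part 2, take the suspension flow of a hyperbolic automorphism of the $2$-torus, and embed its $3$-dimensional phase space in an open hemisphere of $S^6$. Extend the vector field to a tubular neighbourhood so that it preserves and contracts the normal fibres. The embedded manifold is then a hyperbolic attractor. Extend further to a smooth odd vector field on $S^6$, and approximate it in $\mathcal{C}^1$ by an odd polynomial map $P$. Multiplying monomials by powers of $|y|^2$ makes $P$ homogeneous without changing it on the sphere. Put $Y:=|y|^2P-(y^{\top}P)y$.

If the approximation is close enough, $Y$ has a hyperbolic attractor with an unstable direction, and Lemma \ref{lem:ergodic}(d) applies. It gives an open set $O\subset S^6$ and $r,\lambda>0$ such that subsets of $O$ of $d_t$-diameter at most $r$ have volume at most $K2^{-\lambda t}$. Let $\nu$ be uniform on $\{(y,c)\in\Sph:\ \frac12<|y|<1,\ y/|y|\in O\}$. Fix $|y|$ and $c$, and rescale the corresponding slice of a ball $B_T(x,r/4)$ to the unit sphere. It has $d_t$-diameter at most $r$ for $t=2^{-\alpha_0}T$. Fubini's theorem gives $h(\nu)\geq2^{-\alpha_0}\lambda$.
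\end{proof}

\section{Conclusion and Future Work}
For smooth loops, long self-triggered intervals can be obtained at one online operation per bit of entropy, up to an arbitrarily small excess rate and an exponentially small margin in the triggering condition. There are families of stable homogeneous polynomial loops on which no safe sampler does better, and on which isochronous schemes need an exponentially large order.

The lower bound is a worst-case statement, and a particular triggering function may be much easier to predict. It also depends on the model of computation, which excludes rounding and table addressing with arbitrarily long integers at unit cost. It remains open whether a cost close to $h(\Xi)H$ can be reached with a stored program of size polynomial in $H$.

\appendix
\section{Results Used in the Proofs}
In the first two lemmas, $\varphi$ is a smooth diffeomorphism of a compact Riemannian manifold of dimension $d$. A set is $(T,r)$-separated if the orbits of any two of its points are more than $r$ apart at some integer time in $[0,T)$.

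\begin{lemma}[Reparametrization \cite{yomdin,gromov}; see also \cite{buzzi,burguet}]\label{lem:yomdin}
For every $\gamma>0$ there are $r,K>0$ with the following property. For every point $z$ and every $T\geq1$, the set of $z'$ with $\operatorname{dist}(\varphi^jz,\varphi^jz')\leq r$ for $0\leq j<T$ is covered by the images of at most $K2^{\gamma T}$ maps $\psi$ of class $\mathcal{C}^1$ on $[0,1]^d$, each satisfying $\|\mathrm{D}(\varphi^j\circ\psi)\|\leq1$ for $0\leq j<T$.
\end{lemma}

\begin{lemma}[Ergodic Theory]\label{lem:ergodic}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{\cite[Lemma 4.5.2]{kh}} Let $E_T$ be non-empty $(T,r)$-separated sets. The measures $\frac{1}{T|E_T|}\sum_{z\in E_T}\sum_{j=0}^{T-1}\delta_{\varphi^jz}$ have an invariant accumulation point with entropy at least $\limsup_T\frac1T\log|E_T|$.
\item[(b)] \emph{\cite{newhouse}} The map $\varphi$ has an ergodic measure of maximal entropy.
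\item[(c)] \emph{\cite{bk}} If $\nu$ is ergodic for the time-one map of a smooth flow on a compact manifold, then $\lim_{r\to0}\liminf_T-\frac1T\log\nu(B_T(z,r))$ equals its Kolmogorov--Sinai entropy for $\nu$-almost every $z$.
\item[(d)] \emph{\cite{br,kh}} Hyperbolic attractors of smooth flows persist under $\mathcal{C}^1$-small perturbations. If the unstable bundle is non-trivial, there is $\lambda>0$ such that, for small $r$, the balls $B_t(z,2r)$ centred on the attractor have volume at most $K2^{-\lambda t}$. Moreover, every forward trajectory that starts close enough to the attractor stays within $r$ of a trajectory on it.
\end{enumerate}
\end{lemma}

\begin{lemma}[Counting and Searching]\label{lem:count}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{\cite{gm}} For ordered items with positive weights $w_i$ of sum at most $W$, there is a binary search tree in which item $i$ is a leaf of depth at most $\log(W/w_i)+2$.
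\item[(b)] \emph{\cite{ms}} Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ variables, with bidegrees at most $(d_i,e_i)$. The number of isolated solutions is at most the coefficient of $X_1^{n_1}X_2^{n_2}$ in $\prod_i(d_iX_1+e_iX_2)$.
\item[(c)] \emph{\cite{pr}} For $s\geq1$ polynomials of degree at most $\delta\geq1$ in $n$ variables, the sets on which all signs are constant have at most $(Ks\delta)^n$ connected components in total, where $K$ depends only on $n$.
\end{enumerate}
\end{lemma}

\section{Technical Proofs}\label{app:proofs}
\subsection{The Upper Bound}
Let $d$ be the dimension of $z=(\xi,\eta)$. We cut off the vector field outside a neighbourhood of $\Xi$, so that it has compact support, and denote its flow by $\Phi_t$. This does not change trajectories while they are in $\Xi$. Choose $L\geq1$ such that the field has Lipschitz constant at most $L\ln2$. Gr\"onwall's inequality, applied inductively to the variational equations, gives
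\begin{equation}\label{eq:derivs}
\|\mathrm{D}\Phi_t\|\leq2^{Lt},\qquad\|\mathrm{D}^j\Phi_t\|\leq K_j2^{jLt}\qquad(t\geq0,\ j\geq2).
\end{equation}
Let $\Xi_T:=\{z:\Phi_tz\in\Xi\text{ for all }t\in[0,T]\}$ and $h:=h(\Xi)$.

\begin{lemma}\label{lem:cover}
For every $\gamma>0$ there is $K$ such that, for all $T\geq0$ and $\Delta\in(0,1]$, the set $\Xi_T$ is a union of at most $K\Delta^{-d}2^{(h+\gamma)T}$ sets of $d_T$-diameter at most $\Delta$.
\end{lemma}
\begin{proof}
The case $T=0$ is clear. Regard $\varphi=\Phi_1$ as a diffeomorphism of a large flat torus, and take $r$ from Lemma \ref{lem:yomdin} with $\gamma/2$. Let $E_T$ be a maximal $(T,r)$-separated subset of $\Xi_T$. We claim that $|E_T|\leq K2^{(h+\gamma/2)T}$. This is trivial if some $\Xi_T$ is empty. Otherwise, the measures in Lemma \ref{lem:ergodic}(a) are carried by the closed set $\Xi_1$. Their invariant accumulation point is therefore carried by $\bigcap_{j\in\mathbb{Z}}\Phi_j\Xi_1=\Lambda$. Its entropy is at most $h$, which proves the claim.

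By maximality, the sets of Lemma \ref{lem:yomdin} centred at the points of $E_T$ cover $\Xi_T$. Hence $\Xi_T$ is covered by the images of $K2^{(h+\gamma)T}$ maps $\psi$ with $\|\mathrm{D}(\Phi_t\circ\psi)\|\leq2^L$ for all $t\in[0,T]$. Cut the domain of each $\psi$ into $K\Delta^{-d}$ cubes of diameter at most $2^{-L}\Delta$, and intersect their images with $\Xi_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Fix an integer $J\geq6dL/\gamma$, and put $k:=\lceil H/J\rceil$ and $\Delta:=2^{-2Lk}$. Divide $\real^d$ into a grid of half-open cubes of diameter $\Delta$.

\emph{Simulation.} For a cube $Z$, let $P_Z$ be the Taylor polynomial of $\Phi_k$ of degree $J+2$ at its centre. By \eqref{eq:derivs}, its error on $Z$ is at most $K(2^{Lk}\Delta)^{J+3}=K2^{-(J+3)Lk}$. Given $z$, define $z_0:=z$ and $z_{j+1}:=P_{Z_j}(z_j)$, where $Z_j$ is the cube containing $z_j$. Each error is amplified by at most $2^{JLk}$. For large $H$, this gives
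\begin{equation}\label{eq:sim}
|z_j-\Phi_{jk}z|\leq JK2^{-3Lk}\leq\Delta\qquad(0\leq j<J).
\end{equation}

\emph{Dictionary.} Let $\D$ be the set of words $(Z_0,\dots,Z_j)$, with $0\leq j<J$, that are produced by some $z\in\Xi_{jk}$. It is closed under taking non-empty prefixes. If $z$ ranges over a set of $d_{jk}$-diameter at most $\Delta$, then by \eqref{eq:sim} each $z_i$ with $i\leq j$ ranges over a set of diameter at most $3\Delta$. Such a set of points $z$ produces at most $K$ words. Lemma \ref{lem:cover}, applied with $\gamma/3$, gives
\begin{equation}\label{eq:dict}
\log|\D|\leq(h+\tfrac{\gamma}{3})Jk+2dLk+K\leq(h+\tfrac{2\gamma}{3})H+K.
\end{equation}

\emph{Search.} On input $x$, the program finds the longest prefix in $\D$ of the word produced by $z=(x,0,\eta)$. We call it the \emph{label} of $x$. It is non-empty because $z\in\Xi$.

Each cube is indexed by $d$ integers, so a word is a string of at most $dJ$ integers. For a string $w$, let $W(w)$ be the number of words of $\D$ that begin with $w$. Suppose that the program has found the initial string $w$. The next integer is the index of the grid interval containing a known coordinate of the current point $z_j$. If no integer $i$ has $W(wi)>0$, the program stops. Otherwise it searches among those $i$, with weights $W(wi)$. By Lemma \ref{lem:count}(a), it reaches the only possible candidate $i$ after at most $\log(W(w)/W(wi))+2$ comparisons. Two more comparisons verify the candidate, and the program stops if they fail. Whenever a cube $Z_j$ with $j<J-1$ is complete, it evaluates $z_{j+1}=P_{Z_j}(z_j)$.

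The logarithms telescope, so there are at most $\log|\D|+4dJ$ comparisons. The polynomial evaluations take at most $K$ operations in total. By \eqref{eq:dict}, part 2 holds for large $H$.

\emph{Output.} To each label we assign, offline, the largest $\tau_i$ such that $\tau_i\leq\tau(x')$ for all $x'\in\B$ with that label. It exists because $\tau_1\leq\tau_{\min}$, and the resulting scheme satisfies $\tau^{\downarrow}\leq\tau$.

Put $\sigma:=L/(2J)$, and let $x$ satisfy the hypothesis of part 1, with label $(Z_0,\dots,Z_j)$. Suppose that some $x'\in\B$ with the same label has $t:=\tau(x')<\tau_i$, and let $z'=(x',0,\eta)$. We claim that $t\leq(j+1)k$. If $j=J-1$, this follows from $t\leq H$. If $j<J-1$, maximality of the label gives $z'\notin\Xi_{(j+1)k}$, and the claim follows from Assumption \ref{as}.

By \eqref{eq:sim}, the trajectories of $z$ and $z'$ are within $3\Delta$ at the times $0,k,\dots,jk$. Hence $|\Phi_tz-\Phi_tz'|\leq3\Delta2^{Lk}=3\cdot2^{-Lk}$. Both points lie in $\Xi$, and $\phi(\Phi_tz')=0$. For large $H$, it follows that $\phi(\Phi_tz)\geq-K2^{-Lk}>-2^{-\sigma H}$, contrary to the hypothesis. Thus $\tau^{\downarrow}(x)\geq\tau_i$.
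\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
Fix $j$ and an odd integer $\kappa$ with $1\leq\kappa\leq\ell_j-3$. Let $x=(y,c)$ be any point of the $j$-th factor of $U_{\kk}$. Write $c=|c|e^{\ii\pi(k_j+\omega)}$ with $|\omega|\leq\frac12$, so that $\omega$ is continuous in $x$.

Hold the input from $x$. Since $\ell_j\leq\min\{\tau(x),T\}$, inequality \eqref{eq:hold} shows that $s(t)=\kappa-\omega$ at some time $t<\tau(x)$. At that time $c(t)$ is real, with sign $(-1)^{k_j+1}$. Therefore
\[
|\varepsilon(t)|^2\geq|c-c(t)|^2\geq|c|^2+|c(t)|^2>\rho(\zeta(t))^2.
\]
As $\phi\leq0$ and $\im c(t)=0$, equation \eqref{eq:phi} forces $g(\zeta(t))\neq0$. Thus the $y$-component of $\Psi_{\kappa-\omega}(\hat x)$ does not lie on a wall. It depends continuously on $x$, so it stays in one box as the tuple ranges over the connected set $E$.

For an initial state $x\in\Sph$, call $\Psi_{\vartheta-\vartheta_0}(x)$ its \emph{position at phase $\vartheta$}. By \eqref{eq:scaled}, we have shown that $E$ determines the box of the position at each of the phases $k_j+\kappa$. Now split the initial states under consideration into classes. A class fixes $\vartheta_0$ up to an interval of length $1/M$, and the $y$-components of the positions at the phases $k_0,\dots,k_N$ up to cubes of side $1/M$. There are at most $(2M)^{m(N+1)+1}\leq K^N$ classes.

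The phases $k_j$ and $k_j+\kappa$ form a set of integers with gaps at most $6$. For $s\in[0,T]$ we have $k_0-\frac12\leq\vartheta_0+s\leq k_N+\frac32$, so $\vartheta_0+s$ is within $3$ of one of these phases. At such a phase, the positions of two states in the same class have $y$-components within $2\sqrt m/M$. Their $c$-components are at least as close, because they have the same argument and $|c|=\sqrt{2-|y|^2}$ with $|y|\leq1$. The map $\Psi$ is Lipschitz on $[-4,4]\times\Sph$. Hence each class has $d_T$-diameter at most $K_Y/M$, where $K_Y$ depends only on $Y$. It suffices to take $M\geq K_Y/r$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:components}}]
Let $v\in\real^D$ be the input, and let $w_1,\dots,w_a$ be the results of the nonlinear operations. Every stored value is an affine function of $(v,w)$. The $i$-th operation is described by one of
\[
w_i=\lambda\lambda',\qquad w_i\lambda'=\lambda\ \text{ with }\lambda'\neq0,\qquad w_i^2=\lambda\ \text{ with }w_i>0,
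\]
where $\lambda$ and $\lambda'$ are affine in $(v,w_1,\dots,w_{i-1})$. Let $V\subset\real^{D+a}$ be the solution set. On $V$, the Jacobian of these equations with respect to $w$ is triangular and invertible, and $V$ is a smooth graph over an open subset of $\real^D$. The set in the lemma is homeomorphic to the subset $S\subset V$ cut out by $b$ affine inequalities.

Choose $W$ points in distinct components of $S$. Replace each strict inequality $\lambda>0$ by $\lambda\geq\epsilon$ and each condition $\lambda'\neq0$ by $|\lambda'|\geq\epsilon$, and add the conditions $|v_i|\leq1/\epsilon$. For small $\epsilon>0$, this gives a compact subset of $S$ containing the chosen points. Its description involves at most $b+2a+2D$ hyperplanes.

Relax the conditions by moving each hyperplane a small distance, and call the resulting compact subset of $V$ by the name $S'$. For sufficiently small distances, the chosen points remain in distinct components of $S'$, because a decreasing intersection of compact connected sets is connected. By Sard's theorem, we can choose the distances so that every subfamily $I$ of the hyperplanes meets $V$ transversally. The intersection $V_I$ is then a manifold of dimension $D-|I|$, and is empty if $|I|>D$.

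Choose a linear function $\chi$ that has only non-degenerate critical points on every $V_I$; almost every linear function does. On each component of $S'$, take a point where $\chi$ is minimal, and let $I$ be the family of hyperplanes through it. A neighbourhood of this point in $V_I$ lies in the component, so it is a critical point of $\chi$ on $V_I$.

Together with its $a+|I|$ Lagrange multipliers, a non-degenerate critical point is a non-singular solution of the Lagrange system. That system has $a$ equations of bidegree $(2,0)$, $|I|$ of bidegree $(1,0)$ and $D+a$ of bidegree $(1,1)$. By Lemma \ref{lem:count}(b), it has at most $2^a\binom{D+a}{D-|I|}$ such solutions. Vandermonde's identity now gives
\[
W\leq2^a\sum_{i=0}^{D}\binom{b+2a+2D}{i}\binom{D+a}{D-i}=2^a\binom{b+3a+3D}{D}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Write $h:=h(\nu)$. Take $r$ from Definition \ref{def:hnu} with $h'=h-\gamma/2$, and then $M$ from Lemma \ref{lem:key}. Part 1 holds for every $\beta$. We choose $\beta$ in the proof of part 2.

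\emph{Part 1.} Put $e(N):=N\log(2+T/N)$. Let $K_*\geq h$ be a constant to be fixed below. Inequality \eqref{eq:main} with the constant $K_*$ can fail only if
\[
C\leq C_N:=(h-\gamma)T-K_*e(N).
\]
This forces $N\leq T$. Fix such an $N$ and a timetable $\kk$. By the inequality $\binom{u}{v}\leq(3u/v)^v$, the number of timetables is at most $\binom{T+N+3}{N+1}\leq2^{Ke(N)}$.

Consider the paths of the sampler from its root to its $N$-th output that have $a$ nonlinear operations and $b$ tests, with $a+b\leq C_N$. Their sequences of test outcomes form a prefix-free set. Kraft's inequality gives $\sum2^{-b}\leq1$, and hence
\begin{equation}\label{eq:kraft}
\sum_{\text{paths}}2^a\leq2^{C_N}.
\end{equation}
The input of each path is $(x_0,\dots,x_{N-1})\in\real^{nN}$, where $x_j=(y_j,c_j)$. Append to the path the conditions
\[
x_j\in\A,\qquad(-1)^{k_j}\re c_j\geq0,\qquad\tau^{\downarrow}_j\geq\ell_j\qquad(0\leq j<N).
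\]
They require $nN$ squarings and $5N$ tests. Since the sampler is safe, the set of inputs that follow the extended path lies in $U_{\kk}$. By \eqref{eq:length}, this set contains the samples of every run with the given path and timetable. Since $C_N\leq hT$ and $N\leq T$, Lemma \ref{lem:components} bounds its number of components by
\[
2^{a+nN}\binom{\lceil KT\rceil}{nN}\leq2^{a+Ke(N)}.
\]

Apply Lemma \ref{lem:key} to each component, and sum over the timetables and, using \eqref{eq:kraft}, over the paths. The initial states with $N$ updates and $C\leq C_N$ are covered by $2^{C_N+Ke(N)}$ sets of $d_T$-diameter at most $r$. Here $K$ does not depend on $K_*$, so we may fix $K_*\geq K$. Summing over $N\leq T$ gives at most $T2^{(h-\gamma)T}$ sets. By \eqref{eq:small}, the exceptional states have measure at most $T2^{-\gamma T/2}+o(1)$, uniformly in $\eta$ and in the sampler.

\emph{Part 2.} Call $x\in\Sph$ \emph{$T$-bad} if, at some $s\in[-1,2T+1]$, the point $\Psi_sx=(y(s),c(s))$ has $c(s)$ real and $\big||y_i(s)|-b_l\big|<T^{-3}$ for some $i$ and $l$. There are at most $2T+3$ times $s$ at which $c(s)$ is real, and $\Psi$ does not depend on $\beta$. For fixed $x$, the shifts $\beta$ that make $x$ $T$-bad therefore have Lebesgue measure at most $KT^{-2}$. By Fubini's theorem,
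\[
\int_0^1\sum_{T\geq1}\nu\{x:x\text{ is $T$-bad}\}\,d\beta<\infty.
\]
Fix $\beta$ for which the sum is finite. Then the measure of the $T$-bad states tends to zero.

Let $x$ not be $T$-bad, let $s\in[0,2T]$, and let $s'$ be the nearest time at which the clock is real. Put $K_0:=2+2\max_{|y|\leq1}|Y(y)|$. If $|s-s'|\leq T^{-3}/K_0$, then every factor of $g(\Psi_sx)$ has modulus at least $(T^{-3}/2)^2$, so $g^2\geq(T^{-3}/2)^{\alpha}$. Otherwise, $|\im c(s)|\geq2T^{-3}/K_0$. In both cases $G(\Psi_sx)\geq T^{-4\alpha}$ for large $T$.

Now take any safe run from $x$, and hold the input from one of its sampling times $t_j<T$. During $[t_j,t_j+T]$, as long as no event has occurred, we have $|\varepsilon|\leq2\sqrt2$ and, by \eqref{eq:slow}, $\rho^{\alpha}\geq\frac12$. Equations \eqref{eq:phi} and \eqref{eq:scaled} give, for large $T$,
\[
\phi\leq(2\sqrt2)^{\alpha}\eta-\tfrac12T^{-4\alpha}\leq-T^{-5\alpha}.
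\]
Hence no event occurs in this interval, and in particular $\tau(x)>T$. Apply Theorem \ref{thm:upper} with $h(\Xi)=h_Y$, as given by Proposition \ref{prop:loop}. If $H\geq(5\alpha/\sigma)\log T$, then $2^{-\sigma H}\leq T^{-5\alpha}$, so the scheme outputs $H$ at every sampling time before $T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:order}}]
We keep the notation of the previous proof. Fix $N\leq T$ and a timetable $\kk$. With $\ell_j^+:=\max\{\ell_j,0\}$, define
\[
S_j:=\{x\in\Sph:\ (-1)^{k_j}\re c\geq0,\ \mu(x,\ell_j^+)\leq0\},\qquad E_j:=\{x\in\A:\hat x\in S_j\}.
\]
For $x\in E_j$, property \eqref{eq:muprop} and the scaling law give $\tau(x)\geq\tau(\hat x)\geq\ell_j$. Hence $\prod_jE_j\subset U_{\kk}$.

Every run of the scheme with timetable $\kk$ has $x_j\in E_j$. This is clear if $\ell_j\leq0$, since $\mu(\cdot,0)<0$. If $\ell_j>0$, then \eqref{eq:length} gives $\mu(x_j,\ell_j+1)\leq0$ and $\rho(x_j)^{\alpha}(\ell_j+1)\geq\ell_j$. Scaling and monotonicity then give $\mu(\hat x_j,\ell_j)\leq0$.

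On $\Sph$ the norm is constant. Therefore $\mu(\cdot,\ell_j^+)$ is a linear combination, with constant coefficients, of $1$, $\phi$ and the functions $\max\{\mathcal{L}_F^i\phi,0\}$ for $1\leq i<p$. The Lie derivatives are polynomials of degree at most $p\alpha$. By Lemma \ref{lem:count}(c), they have at most $(Kp)^{2n}$ sign patterns. On each pattern, $\mu(\cdot,\ell_j^+)$ coincides with a polynomial of degree at most $p\alpha$. A second application of Lemma \ref{lem:count}(c) shows that $S_j$ has at most $(Kp)^{4n}$ components. The same holds for $E_j$, which is homeomorphic to the product of $S_j$ and an interval.

By Lemma \ref{lem:key}, the initial states with $N$ updates are thus covered by $2^{Ke(N)+KN\log(2p)}$ sets of $d_T$-diameter at most $r$. Sum over the values of $N$ for which the exponent is at most $hT/2$. By \eqref{eq:small}, the corresponding states have measure $o(1)$, uniformly in $\eta$, $p$ and the scheme. Every other state has either $N>T$, so that $\bar\tau<1$, or
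\[
\tfrac{h}{2}\,\bar\tau\leq K\log(2+\bar\tau)+K\log(2p).
\]
Both cases imply $\bar\tau\leq K\log(2p)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{tosample} A. Anta and P. Tabuada, ``To sample or not to sample: Self-triggered control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{isochrony} A. Anta and P. Tabuada, ``Exploiting isochrony in self-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{iss} M. Mazo Jr., A. Anta, and P. Tabuada, ``An ISS self-triggered implementation of linear controllers,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{fiter} C. Fiter, L. Hetel, W. Perruquetti, and J.-P. Richard, ``A state dependent sampling for linear state feedback,'' \emph{Automatica}, vol. 48, 2012.
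\bibitem{dm} G. Delimpaltadakis and M. Mazo Jr., ``Isochronous partitions for region-based self-triggered control,'' arXiv:1904.08788.
\bibitem{dm2} G. Delimpaltadakis and M. Mazo Jr., ``Region-based self-triggered control for perturbed and uncertain nonlinear systems,'' arXiv:2005.00473.
\bibitem{rajan} A. Rajan and P. Tallapragada, ``Analysis of inter-event times in linear systems under region-based self-triggered control,'' arXiv:2212.14273.
\bibitem{gleizer} G. de A. Gleizer, K. Madnani, and M. Mazo Jr., ``Self-triggered control for near-maximal average inter-sample time,'' arXiv:2105.03110.
\bibitem{savkin} A. V. Savkin, ``Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{liberzon} D. Liberzon and S. Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
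\bibitem{everett} S. Everett, ``Correspondences in computational and dynamical complexity,'' parts I and II, arXiv:2601.09109 and arXiv:2601.09973.
\bibitem{benor} M. Ben-Or, ``Lower bounds for algebraic computation trees,'' in \emph{Proc. 15th ACM STOC}, 1983.
\bibitem{warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{nie} J. Nie and K. Ranestad, ``Algebraic degree of polynomial optimization,'' \emph{SIAM J. Optim.}, vol. 20, 2009.
\bibitem{gm} E. N. Gilbert and E. F. Moore, ``Variable-length binary encodings,'' \emph{Bell Syst. Tech. J.}, vol. 38, 1959.
\bibitem{yomdin} Y. Yomdin, ``Volume growth and entropy,'' \emph{Israel J. Math.}, vol. 57, 1987.
\bibitem{neutralized} S. Ben Ovadia and F. Rodriguez Hertz, ``Neutralized local entropy and dimension bounds for invariant measures,'' \emph{Int. Math. Res. Not.}, 2024.
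\bibitem{dong} C. Dong and Q. Qiao, ``On $r$-neutralized entropy: Entropy formula and existence of measures attaining the supremum,'' arXiv:2408.02397.
\bibitem{kh} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{gromov} M. Gromov, ``Entropy, homology and semialgebraic geometry,'' \emph{Ast\'erisque}, vol. 145--146, 1987.
\bibitem{buzzi} J. Buzzi, ``Intrinsic ergodicity of smooth interval maps,'' \emph{Israel J. Math.}, vol. 100, 1997.
\bibitem{burguet} D. Burguet, ``Entropy of physical measures for $C^\infty$ smooth systems,'' arXiv:1812.04308.
\bibitem{newhouse} S. Newhouse, ``Continuity properties of entropy,'' \emph{Ann. of Math.}, vol. 129, 1989.
\bibitem{bk} M. Brin and A. Katok, ``On local entropy,'' in \emph{Geometric Dynamics}, Lecture Notes in Math., vol. 1007. Springer, 1983.
\bibitem{br} R. Bowen and D. Ruelle, ``The ergodic theory of Axiom A flows,'' \emph{Invent. Math.}, vol. 29, 1975.
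\bibitem{ms} A. Morgan and A. Sommese, ``A homotopy for solving general polynomial systems that respects $m$-homogeneous structures,'' \emph{Appl. Math. Comput.}, vol. 24, 1987.
\bibitem{pr} R. Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 316, 1993.
\end{thebibliography}
\end{document}
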